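# The Closest-World Logic of Finite Causal Models Cannot Be Axiomatized

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galles and Pearl asked whether measuring the closeness of worlds by causal relations validates counterfactual principles beyond those of Lewis. For recursive models, and a language without nesting or disjunctive antecedents, nothing is added except recursiveness. We answer the question for Lewis's whole language. Our models have finitely many variables with finite ranges, and their worlds are their submodels. Closeness may be given by any rule for ranking submodels that is invariant under renaming variables and values, and that agrees with the *do*-operator at least when all equations are constant. For every such rule, Lewis's axioms are complete for unnested schemas, yet the set of all valid schemas is not recursively enumerable. This holds even for recursive binary models and nesting depth two. For the rule proposed by Galles and Pearl, which counts interventions, axiomatization is impossible even when counterfactuals are nested only in consequents, to depth six.

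## 1 Introduction

Lewis (1973) evaluates "if A were true, B would be true" by inspecting the closest worlds in which A holds. His logic leaves the source of closeness open. Structural equations are an attractive source, since they say compactly what changes when a variable is disturbed. Galles and Pearl (1998) asked whether closeness obtained in this way has additional structure, and hence obeys additional laws. They suggested a particular distance, the least number of interventions leading from one world to another, and concluded that recursive models add nothing to Lewis's axioms except recursiveness itself.

Their comparison concerns unnested counterfactuals whose antecedents assign values to variables. Halpern (2000) axiomatized the Boolean combinations of such statements. Halpern (2013) proved the correspondence with closest worlds for recursive models and showed that it can fail under feedback; see also [Zhang, 2013]. Ibeling and Icard (2023) give a probabilistic version of Halpern's axiomatization. Briggs (2012) admits Boolean antecedents and nested consequents, but with a semantics that gives up some of Lewis's axioms. These results leave open which principles hold in Lewis's own language when closeness comes from a causal model.

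This paper shows that, for finite models, no effective list of such principles is complete, whichever measure is adopted. We assume only that the measure ranks the submodels of a model, ignores the names of variables and values, and agrees with intervention when no variable influences another. Under every such measure:

1. Lewis's axioms are complete for unnested schemas, including those with disjunctive antecedents (Theorem 1).
2. The valid schemas of depth two are not recursively enumerable. In particular, it is undecidable whether a given unnested law can hold under all interventions in some model (Theorem 3).

The source of the additional laws is that interventions on different variables commute. Any round trip among worlds can therefore be contracted by local moves. Counterfactuals can describe round trips, and deciding whether a loop is contractible is as hard as the word problem for groups.

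Between these two fragments lie the schemas that nest counterfactuals only in consequents. Here the measure matters. For one measure, which agrees with intervention in all recursive models, the valid schemas are those of Lewis's logic VCU (Theorem 2). For the Galles–Pearl count they are again not recursively enumerable (Theorem 4).

Several results on non-causal distances are related. Aguilera-Ventura et al. (2023) show that Lewis's logics remain complete for Hamming distance when infinitely many letters are available and the set of worlds may be chosen freely. A causal model does not allow this choice, since every combination of interventions yields a world. Undecidability is known for comparative similarity over Euclidean spaces [Sheremet et al., 2005] and for certain modal logics of Hamming spaces of fixed dimension [Kudinov et al., 2012]. Ben-Naim (2006) rules out finite characterizations of a certain form for distance-based revision. We borrow the use of contractibility as a source of undecidability from distributed computing [Herlihy and Rajsbaum, 1997; Gafni and Koutsoupias, 1999], and the use of tilings from many-dimensional modal logic [Gabbay et al., 2003].

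Section 2 defines causal closeness. Section 3 proves the two completeness theorems, and Section 4 proves the main impossibility theorem. Section 5 treats the intervention count. Section 6 discusses the assumptions.

## 2 Causal Models and Closeness

### 2.1 Definitions

We hold the exogenous variables fixed and absorb their values into the equations.

**Definition 1 (system)** A *system* N consists of a finite set V of variables, each with a finite range of at least two values, and an equation X = f_X for each X in V, where f_X is a function of the other variables. A *state* assigns a value to every variable. An *action* x assigns values to some variables. The *submodel* N_x results from replacing their equations by the corresponding constants. We require every submodel to have exactly one solution.

Submodels with the same equations are identified. A submodel of a submodel is again a submodel, the later action overriding the earlier. Uniqueness of solutions gives *composition*: setting a variable to the value it already has leaves the solution unchanged.

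A system is *recursive* if its graph of functional dependence is acyclic, *binary* if every range has two values, and *inert* if every equation is constant. Unless stated otherwise, our results hold for each of four classes: all systems, recursive systems, binary systems, and recursive binary systems.

**Definition 2 (closeness rule)** A *closeness rule* assigns to each system N in the class a total preorder on the submodels of N, with N as its unique least element. Lower submodels are called *closer* to N.

**Property 1 (invariance)** Every isomorphism of systems preserves closeness. An isomorphism is a bijection of variables, together with bijections of their ranges, that carries equations to equations.

**Property 2 (faithfulness at N)** For every action x, the closest submodels of N whose solutions agree with x have the same solution as N_x.

Invariance says that closeness depends on the causal structure alone. Faithfulness says that it reproduces the *do*-operator.

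**Definition 3 (causal rule)** A closeness rule is *causal* if it is invariant, and is faithful at every inert system.

**Definition 4 (validity)** *Schemas* are built from letters by Boolean connectives and □→. An *interpretation* assigns a set of states to each letter. The *worlds* of a system are its submodels. A letter is true at a world if the solution of that world belongs to the assigned set. The schema A □→ B is true at a world N if B is true at all the closest submodels of N at which A is true. A schema is *valid* if it is true at every system in the class under every interpretation, and *satisfiable* if its negation is not valid.

Thus a schema is valid when all its instances are true, the letters being replaced by Boolean combinations of statements X = x. Taking worlds to be submodels lets a second supposition act on the equations left by the first, as in [Briggs, 2012].

We write A ◇→ B for ¬(A □→ ¬B), and □A for ¬A □→ ⊥. The latter says that A holds in every submodel. The *depth* of a schema is its maximal nesting of □→. A schema is *iterative* if all its antecedents are Boolean.

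### 2.2 Examples

**The count.** The distance of Galles and Pearl ranks a submodel by the number of equations in which it differs from N. This rule is causal. It is not faithful at every system: given the equations Z = 0 and X = Z, setting Z to 1 makes X = 1 as cheaply as setting X.

**The priority rule.** In a recursive system, let the *height* h(X) be the length of the longest directed path starting at X. Let r(X) be the size of the range of X, and let b = 1 + Σ_Y r(Y). Give X the weight r(X)·b^{h(X)}, and rank a submodel by the total weight of its altered equations.

This rule is invariant, and it is faithful at every recursive system. To see the latter, let v* solve N_x. Let N* apply only those assignments in x whose original equations v* violates, so that v* also solves N*. Consider a submodel N′ whose solution v ≠ v* agrees with x. Choose a variable Y of greatest height h on which v and v* differ. The functions of height at least h have the same values at v and v*. Hence N′ alters every equation of height at least h that N* alters, and it also alters the equation of Y, which x does not assign. The weight of Y exceeds that of all lower variables together, so N′ is farther than N*.

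### 2.3 Closeness among Inert Systems

We identify an inert system with its solution. For states w and w′, let D(w, w′) be the set of variables on which they differ.

**Lemma 1** *Fix a causal rule, a set of variables, and their ranges. There is a total preorder ≼ on sets of variables such that w′ is at least as close to w as w″ exactly when D(w, w′) ≼ D(w, w″). Proper subsets are strictly lower. If all ranges are binary, ≼ compares cardinalities.*

**Proof:** Suppose D(w, w′) = D(w, w″). Transposing, in each range, the values taken by w′ and w″ gives an automorphism of w that exchanges w′ and w″. By invariance and totality the two are tied. Thus closeness to w induces a preorder on sets of variables. It is the same for all w, since any two states are related by a permutation of values, and such permutations preserve difference sets.

Suppose D ⊊ D′. Choose w′ and w″ that differ from w on D and D′ respectively and agree with each other on D. By faithfulness, w′ is the only closest state having these values on D. Hence D ≺ D′.

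For binary ranges, take w to be the all-zero state. Two sets of equal size are exchanged by a permutation of the variables, so they are tied. Strict monotonicity gives the rest. □

## 3 Completeness of Lewis's Axioms for Two Fragments

A *Lewis structure* consists of a set W of worlds, a valuation of the letters at each world, and, for each w, a total preorder on a set W_w ⊆ W with w as its unique least element. We use two results of Lewis (1973, Chapter 6). The theorems of VC, the system quoted by Galles and Pearl, are the schemas true throughout all finite Lewis structures. The theorems of VCU are those true throughout all finite Lewis structures in which W_w = W for every w. Both logics are decidable.

### 3.1 Unnested Schemas

**Theorem 1** *Under any causal rule, every theorem of VC is valid, and every valid schema of depth at most one is a theorem of VC.*

**Proof:** The submodels of a system form a finite Lewis structure, which gives soundness.

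Suppose that φ has depth at most one and is false at a world w of a finite Lewis structure. Consider valuations of the letters of φ. Let s₀ be the valuation at w, and let s₁, …, s_m be the others occurring in W_w. Choose positive integers r₁, …, r_m that are ordered as the closest occurrences of s₁, …, s_m are. These data determine the truth value of φ at w.

Take the all-zero inert binary system whose variables form disjoint blocks of sizes r₁, …, r_m. Give a state the valuation s_i if block i is its first block consisting entirely of ones, and s₀ if there is no such block. By Lemma 1, closeness is given by the count. The nearest state with valuation s_i is at distance r_i, so φ is false in this system. □

### 3.2 Iterative Schemas

**Theorem 2** *Under any closeness rule, every iterative theorem of VCU is valid. Under the priority rule, on recursive systems with arbitrary finite ranges, every valid iterative schema is a theorem of VCU.*

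**Proof:** At each world, rank last all worlds that are not its submodels. Every state is the solution of some submodel of any given world, so the closest worlds satisfying a Boolean antecedent are unchanged. This proves the first assertion.

For the second, let an iterative schema φ of depth k be false at w₀ in a finite structure with all W_w = W. Represent closeness to w by ranks ρ_w(w′) in {1, …, K}, for w′ ≠ w. Form the tree of sequences (w₀, …, w_j), with j ≤ k and consecutive terms distinct, and call j the *level* of the sequence.

Build an inert system with one variable for each node other than the root. Every equation is the constant 0. The variable (w₀, …, w_j) has a range of size

  (k − j + 1)K + ρ_{w_{j−1}}(w_j),

and this number is also its weight. Given a state, start at the root and descend for as long as the current node has exactly one nonzero child, moving to that child. Give the state the valuation of the last term of the node reached.

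Say that a state *represents* a node t if its nonzero variables are exactly those on the path to t. Let t have level j < k and last term w. Any change of valuation from such a state requires altering a variable of level at most j, or making a child of t nonzero. Each variable of level at most j outweighs every child of t. All weights exceed K, while the weights of the children differ by less than K, so a child together with any other variable also outweighs every child.

Consequently, suppose a Boolean schema A is false at w and true somewhere in W. Then the closest A-states are exactly those representing the children of t that end in a closest A-world to w. If A is true at w, then A □→ B reduces to B in both structures. If A is true nowhere, it is vacuously true in both.

By induction on schemas, an iterative schema of depth at most k − j has the same truth value at a state representing a node of level j as at the last term of that node. Hence φ is false at the all-zero state. □

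## 4 Incompleteness of Every Effective Axiom System

### 4.1 A Restriction on Loops

Let C be a finite set of *colors*. Fix a map from the valuations of sufficiently many letters onto C. Each color then becomes a Boolean schema. Every interpretation colors the states, and every coloring of the states arises in this way.

**Definition 5 (transition law)** Let E be a symmetric, irreflexive relation on C, and let → be a subrelation of E. Their *transition law* Λ is the conjunction, over all colors s, of

  s ⇒ [ (¬s □→ ⋁_{sEt} t) & (¬s ◇→ ⋁_{s→t} t) ].  (1)

In words, if the color were different it would be an adjacent color, and it might be a successor. The schema Λ is unnested.

**Definition 6 (flat labeling)** A *flat labeling* assigns an element g(s, t) of some group to each pair in E, so that the product along every closed E-walk of length at most four is the identity.

**Lemma 2** *Let g be a flat labeling. If □Λ is satisfiable under some causal rule, then some closed →-walk of positive length has product equal to the identity.*

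**Proof:** Suppose □Λ is true at N. Then Λ is true at each submodel obtained by setting all variables. These are the inert systems on V. We identify them with states and use the preorder ≼ of Lemma 1.

By (1), the coloring is not constant. Let D₀ be a lowest set among the difference sets of differently colored pairs of states. Call a variable X *light* if {X} ≼ D₀. A *light edge* joins two states that differ in one light variable only. We need two observations.

(i) If the ends of a light edge have different colors, each is a closest differently colored state to the other. By (1), their colors are adjacent.

(ii) If two differently colored states have a difference set tied with D₀, they are joined by a light edge. Indeed, pass from one to the other a variable at a time. Some step changes the color, and if there were more than one step, its difference set would be strictly below D₀.

Label a directed light edge by g if its ends have different colors, and by the identity otherwise. By (i) and flatness, every closed walk of at most four light edges has trivial product.

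The same is then true of every closed walk of light edges. Two consecutive steps on different variables can be exchanged without changing the product, because the two orders bound a square of light edges. Two consecutive steps on the same variable can be merged or canceled, by the relations of length three and two. Sort the steps by variable and merge them. Since the walk is closed, no step remains.

Now start at an end of a light edge whose ends have different colors; one exists by (ii). The closest differently colored states have difference sets tied with D₀. By (1) and (ii), a light edge leads to a state whose color is a successor of the present one. That state is again an end of a light edge with differently colored ends, so we may continue indefinitely. Eventually a state repeats. The resulting closed walk follows → and has trivial product. □

For example, take five colors arranged in a cycle, with i → i + 1 modulo 5. Label forward steps +1 and backward steps −1 in the additive group of integers. This labeling is flat, and every closed →-walk of positive length has positive sum. Hence ¬□Λ is valid under every causal rule. Yet □Λ is true in the Lewis structure formed by the vertices of a regular pentagon. Causal closeness therefore obeys laws that closeness in finite metric spaces does not.

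### 4.2 The Main Theorem

A set is *Π₁-hard* if the complement of the halting problem is many-one reducible to it. Such a set is not recursively enumerable. We use the Novikov–Boone theorem in the following form: there is a finitely presented group G₀ for which the set of words *not* equal to the identity is Π₁-hard [Rotman, 1995, Chapter 12].

**Theorem 3** *From a word ω in the generators of G₀ one can compute an unnested schema Λ_ω such that, under every causal rule,*

  *□Λ_ω is satisfiable if and only if ω = 1 in G₀.*

*Consequently, under every causal rule the valid schemas of depth two form a Π₁-hard set, and no effective axiom system is both sound and complete.*

**Proof:** Let G be the free product of G₀ with an infinite cyclic group generated by z. Write

  γ = ω z ω⁻¹ z⁻¹ = γ₁ ⋯ γ_n,

where each γ_j is a generator or an inverse generator. If ω = 1, then γ = 1. Otherwise γ has infinite order, by the normal form for free products.

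Fix a finite subset A of G, closed under inverses, that contains 1, the generators, and the values of all prefixes of the defining relators.

*The colors.* A *patch* labels the twelve edges of the four unit squares around the origin of ℤ² by elements of A. Reversing an edge inverts its label, and the product around each of the four squares must be 1 in G. The patches form a fixed finite set, independent of ω.

A color consists of a position in (ℤ/5ℤ)², a patch, and a phase in {0, 1, …, n + 4}. Let sEt hold if, for one of the four unit vectors δ:

- the position of t is the position of s plus δ; and
- the patch of t, centered at δ, agrees with the patch of s on their common edges.

The vector δ is unique. Let a be the label of the edge from 0 to δ in the patch of s, and set g(s, t) = (a, δ), an element of G × ℤ². Let s → t hold if sEt and the step conforms to this table.

| Phase of s | Direction δ | Label a | Phase of t |
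|---|---|---|---|
| 0 | east | any | any |
| j, for 1 ≤ j ≤ n | east | γ_j | j + 1 |
| n + 1 | east | 1 | n + 1 or n + 2 |
| n + 2 | north | 1 | n + 2 or n + 3 |
| n + 3 | west | 1 | n + 3 or n + 4 |
| n + 4 | south | 1 | n + 4 or 1 |

Let Λ_ω be the transition law of E and →. It is computable from ω.

*The labeling is flat.* The directions of a closed walk of length at most four sum to zero modulo 5, and hence sum to zero. A nonempty such walk has length two or four. Two consecutive steps in opposite directions cancel, since both read the same edge in the patch of the middle color. If a walk of length four contains such a pair, cyclically consecutive, its other two steps also form such a pair.

Otherwise the walk s₀, s₁, s₂, s₃, s₀ runs around a unit square. Its first two labels can be read in the patch of s₁, and its last two in the patch of s₃. Both patches agree with that of s₀ on this square, so the product is 1.

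*Satisfiability implies ω = 1.* By Lemma 2, some closed →-walk of positive length has trivial product. Its phase is not constant, since its displacement in ℤ² would then be nonzero. It avoids phase 0, which can be entered only from phase 0. It therefore passes through the cycle of phases 1, …, n + 4 some number m ≥ 1 of times. Its product in G is conjugate to γ^m. Thus γ has finite order, and ω = 1.

*If ω = 1, the schema is satisfiable.* Consider the following moves on adjacent letters of a word over A:

  (a, b) ↔ (ab, 1), provided ab ∈ A.  (2)

They include (1, b) ↔ (b, 1), so the letter 1 can be moved freely. They convert each defining relator, and each pair aa⁻¹, into a string of 1's, because all prefixes of these words lie in A. Since γ = 1, it can be reduced to the empty word by inserting and deleting such subwords. Hence, for some p > n, a sequence of q ≥ 1 moves (2) converts the word γ₁ ⋯ γ_n 1 ⋯ 1 of length p into the word 1 ⋯ 1.

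Write the successive words on the eastward edges of the rows of the rectangle [0, p] × [0, q]. For a move from left to right in (2), label the northward edge between the two affected letters by b. For the reverse move, label it by b⁻¹. Label all other vertical edges by 1. The product around each unit square is then 1. Extend the labeling to ℤ² by repeating the bottom row below the rectangle and using 1 on all other edges.

Color each point of the rectangle by its position modulo 5, its surrounding patch, and the following phase:

- (j − 1, 0) has phase j, for 1 ≤ j ≤ n;
- (k, 0) has phase n + 1, for n ≤ k < p;
- (p, k) has phase n + 2, for 0 ≤ k < q;
- (k, q) has phase n + 3, for 0 < k ≤ p;
- (0, k) has phase n + 4, for 0 < k ≤ q;
- interior points have phase 0.

Adjacent points have adjacent colors. From each point, one step in the direction of its phase stays in the rectangle and leads to a successor color.

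Finally, take an inert binary system with variables X₁, …, X_p, Y₁, …, Y_q. Give each state the color of the point (ΣX_i, ΣY_j). By Lemma 1, the closest differently colored states are those obtained by flipping one variable. They yield exactly the adjacent points of the rectangle. Hence Λ_ω holds at every submodel, and □Λ_ω is satisfied.

It follows that ¬□Λ_ω, which has depth two, is valid exactly when ω ≠ 1. □

The reduction does not depend on the rule. Thus the schemas valid under *all* causal rules cannot be effectively axiomatized either. Moreover, Lemma 2 uses only the strictly monotone preorder on sets of variables. The conclusion therefore also holds if variables carry arbitrary fixed positive costs, closeness is total cost, and validity ranges over all choices of costs.

## 5 The Intervention Count

The proof of Theorem 3 reaches distant worlds through the operator □. For the count, we now show that a few successive suppositions suffice. Throughout this section closeness is measured by the count.

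### 5.1 A New Iterative Law

Given a coloring of states, color each world by its solution. A *neighbor* of a world is a submodel that differs from it in exactly one equation and has a different color. If a world has a neighbor, its neighbors are exactly its closest differently colored submodels.

**Lemma 3** *If N′ is a closest differently colored submodel of N, then N′ has a neighbor with the color of N.*

**Proof:** Restore one of the altered equations, say that of X, obtaining N″. This submodel is closer to N than N′ is, so it has the color of N. Now set X in N′ to its value in the solution of N″. By composition, the resulting submodel has the same solution as N″. □

Applied to the two colors A and ¬A, the lemma validates

  ¬A ⇒ ( A □→ ( B ∨ ((¬A ∨ B) ◇→ ¬A) ) ),  (3)

where A and B are letters. Whatever has just been brought about can be undone as easily as anything else can be changed. This is not a theorem of VCU. It fails at the point 0 of the subset {0, 2, 3} of the line, when A holds at 2 and 3 and B holds at 3 only.

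### 5.2 Encoding Tilings

A *tile system* is a finite set K with two binary relations M₁ and M₂. A *periodic tiling* is a map t from (ℤ/nℤ)² to K, for some n ≥ 1, such that always

  (t(k, l), t(k + 1, l)) ∈ M₁ and (t(k, l), t(k, l + 1)) ∈ M₂.

The set of tile systems with no periodic tiling is Π₁-hard [Gurevich and Koryakov, 1972; Börger et al., 1997].

We use six *sorts*, r_i and c_j, with indices modulo 3. A color is now a triple (S, τ, β). Here S is a set of sorts, τ = (τ_ij) is a 3 × 3 array of tiles, and β is a bit. We also consider a function T from worlds to sets of sorts, which need not depend on the solution alone. In the intended model, S records the sorts of the switches that are on, and T records the sorts of those whose equations have been replaced.

Consider four conditions on a world N.

**(C1)** S(N) = T(N) = ∅. The world N has a neighbor with S = {r₀} and a neighbor with S = {c₀}.

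**(C2)** Suppose that N′ is reached from N by at most three steps to neighbors, and that N″ is a neighbor of N′. Then:

- S(N′) and S(N″) differ in at most one sort;
- T(N″) = T(N′) ∪ S(N″);
- if {r_i, c_j} ⊆ S(N′) ⊊ S(N″), then τ_ij is the same at N′ and N″.

**(C3)** Every neighbor of N with S = {r_i} has a neighbor N′ with S = {r_i, r_{i+1}} such that, for each j, all neighbors of N′ with S = {r_i, r_{i+1}, c_j} satisfy (τ_ij, τ_{i+1,j}) ∈ M₁.

**(C4)** Every neighbor of N with S = {c_j} has a neighbor N′ with S = {c_j, c_{j+1}} such that, for each i, all neighbors of N′ with S = {r_i, c_j, c_{j+1}} satisfy (τ_ij, τ_{i,j+1}) ∈ M₂.

**Lemma 4** *If (C1)–(C4) hold at a system N, for some coloring and some function T, then there is a periodic tiling.*

**Proof:** In this proof an action sets a single variable, and N_{ef} denotes the result of e followed by f. Call two sets of sorts *near* if they differ in at most one element. At each world N′ covered by (C2), one action leads to a set near S(N′). If it changes S, it leads to a neighbor, and the rule for T applies.

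Say that an action e *has sort a* if S(N_e) = {a}. In that case T(N_e) = {a}.

*Step 1. Actions e and f of different sorts a and b set different variables, and S(N_{ef}) = {a, b}.*

If they set the same variable, then N_{ef} = N_f, although {a} and {b} are not near. So they set different variables and commute. The set S(N_{ef}) is near both {a} and {b}, and is therefore ∅ or {a, b}. Thus N_{ef} is a neighbor of both N_e and N_f, and

  {a} ∪ S(N_{ef}) = T(N_{ef}) = {b} ∪ S(N_{ef}).

This excludes ∅.

*Step 2. If e, f, g have three different sorts a, b, c, then S(N_{efg}) = {a, b, c}.*

By Step 1, this set is near each of {a, b}, {a, c} and {b, c}. Only {a, b, c} qualifies.

*Step 3. If e has sort a and S(N_{ef}) = {a, b}, with b ≠ a, then f has sort b.*

Let e set X. The action f sets another variable, since otherwise S(N_f) = {a, b} would be near ∅. Let e₀ set X to its value in N, and let e₁ set X to its value in N_f. By composition,

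  S(N_{e₀}) = ∅ and S(N_{e₁f}) = S(N_f).

The world N_{e₀} = N_{ee₀} is a neighbor of N_e, so T(N_{e₀}) = {a}. Likewise T(N_{ef}) = {a, b}.

The world N* = N_{e₀f} results from each of N_{e₀} and N_{ef} by one action. Hence S(N*) is {a} or {b}, and N* is a neighbor of both. The rule for T gives

  {a} ∪ S(N*) = T(N*) = {a, b},

so S(N*) = {b}.

Condition (C2) covers N*, which was reached in three steps. The world N_{e₁f} results from each of N* and N_{ef} by one action. Thus S(N_f) is near {b} and near {a, b}. It is also near ∅, so it equals {b}.

*Step 4. The tiling.*

For e of sort r_i and g of sort c_j, let t(e, g) be the entry τ_ij at N_{eg}. For each e of sort r_i, choose an action e⁺ such that N_{ee⁺} is the world N′ provided by (C3). By Step 3, e⁺ has sort r_{i+1}.

By Steps 1 and 2, N_{ee⁺g} is a neighbor of each of N_{eg}, N_{e⁺g} and N_{ee⁺}. By (C2), its entries τ_ij and τ_{i+1,j} are t(e, g) and t(e⁺, g). By (C3), this pair belongs to M₁. Symmetrically, (C4) gives a map g ↦ g⁺ with (t(e, g), t(e, g⁺)) ∈ M₂.

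By (C1), both successor maps act on nonempty finite sets, so each has a cycle. Restricting t to these cycles and taking a common multiple of their lengths gives a periodic tiling. □

For the converse, let t be a periodic tiling. We may assume that its period n is divisible by 3. Define the recursive binary system N^t by

  Q₁ = 0, Q₂ = 0, B = 0, X_k = Q₁ & Q₂, Y_k = Q₁ & Q₂  (0 ≤ k < n).

The variables X_k and Y_k are *switches*, of sorts r_k and c_k respectively. In any state, let S be the set of sorts of the switches with value 1, and let β be the value of B. Let τ_ij = t(k, l), where X_k and Y_l are the first switches of sorts r_i and c_j with value 1. Use a fixed tile if either is missing. Let T be the set of sorts of the switches whose equations have been replaced. Call a submodel *plain* if only B and switches have altered equations.

**Lemma 5** *Every plain submodel of N^t has neighbors, and they are all plain. Conditions (C1)–(C4) hold at N^t and at its submodel with B = 1.*

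**Proof:** In a plain submodel, setting one of Q₁ and Q₂ changes no switch. Thus a neighbor results from flipping B or one switch, and flipping B always gives a neighbor. A switch has value 1 only if its equation has been replaced, so S ⊆ T.

Turning a switch on adds its sort to S and to T, if it is absent. Turning it off, or flipping B, leaves T unchanged. If S grows, the switches of the sorts already in S are unaffected. This proves (C2), and (C1) is immediate.

For (C3), follow X_k = 1 by X_{k+1} = 1, with indices modulo n. Each neighbor in question then turns on one switch Y_l and displays the tiles t(k, l) and t(k + 1, l). Condition (C4) is symmetric. □

### 5.3 Incompleteness for Iterative Sentences

**Theorem 4** *Under the count, each of the following sets is Π₁-hard and has a recursively enumerable complement.*

*(a) The valid iterative schemas of depth at most six.*

*(b) The sentences of depth at most six that are built from atoms X = 0 and X = 1, have a single atom as every antecedent, and are true in every system of the class whose binary variables include those mentioned.*

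**Proof:** A counterexample is a finite object that can be checked, so the complements are recursively enumerable.

(a) Define

  All φ := ⋀_s ( s ⇒ (¬s □→ φ) ),  Some φ := ¬All ¬φ,

where s ranges over the colors. With new letters q and z_a, define, for each sort a,

  m_a := "a ∈ S" ∨ (q □→ z_a).

Let Φ express (C1)–(C4), using All and Some to quantify over neighbors and m_a for "a ∈ T". This is a finite case distinction over colors and sets of sorts. The deepest clause is (C2), with four occurrences of All above m_a. Thus Some Φ is iterative and has depth six.

Suppose Some Φ is satisfied. Then Φ holds at a closest differently colored submodel N. By Lemma 3, N has a neighbor, and so does every world reached from N by steps to neighbors. At all these worlds All and Some have their intended meaning. Defining T by the schemas m_a, we obtain (C1)–(C4). Lemma 4 gives a periodic tiling.

Conversely, given a periodic tiling t, use N^t. Interpret q as Q₁ = Q₂ = 1, and z_a as "some switch of sort a has value 0". From a plain submodel, the unique closest q-world sets both Q₁ and Q₂ to 1. There a switch has value 0 exactly when its equation has been replaced by 0. Hence m_a expresses a ∈ T at every plain submodel. By Lemma 5, Φ holds at the neighbor with B = 1, so Some Φ holds at N^t.

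Therefore ¬Some Φ is valid exactly when there is no periodic tiling.

(b) Represent each color letter by the majority of three named binary variables. Redefine

  All φ := ⋀_s ⋀_{X, v} ( (s & X = v) ⇒ (X = 1 − v □→ (s ∨ φ)) ),

where X ranges over these variables and v over {0, 1}. At a world where X = v, the closest worlds with X = 1 − v are at distance one. Every neighbor flips some such X. So All φ now says, at every world, that φ holds at all neighbors. With further named variables, put

  m_a := "a ∈ S" ∨ (Q₁ = 1 □→ (Q₂ = 1 □→ Z_a = 1)).

The resulting sentence Φ has depth six. If it is true in some system, Lemma 4 gives a periodic tiling.

Conversely, extend N^t by variables without children: three copies of each color letter, computed from B and the switches, and a variable Z_a computing z_a. Setting one copy does not change a majority, and setting Z_a does not affect the color. Lemma 5 therefore still holds, and m_a again expresses a ∈ T at plain submodels. Hence Φ is true in the extended system, and ¬Φ belongs to the set in (b) exactly when there is no periodic tiling. □

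## 6 Conclusions and Discussion

For finite models, the question of Galles and Pearl has two answers. Unnested schemas cannot distinguish causal closeness from arbitrary closeness. With one more level of nesting, every causal rule imposes additional laws, and no effective axiom system captures them all. Feedback plays no part in this. What matters is the autonomy of the equations: each can be replaced separately, and the order of replacements on different variables is immaterial.

The two impossibility proofs use autonomy differently. Theorem 3 works among the fully manipulated submodels, which is why it needs no assumption about how a rule treats causal influence beyond invariance. Theorem 4 uses causal influence directly. A variable that has been changed and then reset has its old value but no longer follows its parents, and a later supposition can detect the difference.

The assumptions should be kept in view. Validity ranges over finite systems of unbounded size. For a fixed set of variables and ranges there are only finitely many systems, and validity is decidable. Every submodel counts as a world. Invariance excludes rules that consult information outside the equations, such as a numerical scale on the values. We make no claim about such rules, apart from the fixed costs mentioned after Theorem 3, or about models with infinitely many variables. For the count, the decidability of iterative schemas of depths two through five remains open.
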